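# Averaged Mappings as Limits of Products of Resolvents: A Topological Characterization in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite product of resolvents of maximal monotone operators is averaged, and many iterative methods for split problems rest on this fact. We study the converse in $\mathbb R^d$, without auxiliary variables and with limits taken uniformly on bounded sets. We prove that a nonexpansive mapping of the plane is a limit of products of resolvents if and only if it is a limit of orientation-preserving homeomorphisms, on which no Lipschitz condition is imposed. The monotone operators can be chosen so that their common zeros are exactly the fixed points of the mapping. In every finite dimension, the limits of products of resolvents are the mappings reached from the identity by a continuous motion in which no distance increases. The topological characterization fails for every $d\ge3$, even for averaged diffeomorphisms. The planar theorem contains the carpenter's rule theorem for arcs. It also shows that every $L$-Lipschitz homeomorphism of the plane is a limit of $L$-Lipschitz diffeomorphisms.

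## Keywords

Averaged Mapping, Resolvent, Split Fixed Point Problem, Nonlinear Beltrami Equation, Carpenter's Rule Theorem

## 1. Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A mapping $T:H\to H$ is called

1) nonexpansive, if it is $1$-Lipschitz, and contractive, if its Lipschitz constant is less than $1$;

2) firmly nonexpansive, if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y\in H$;

3) averaged, if $T=(1-\alpha)I+\alpha N$ with $\alpha\in(0,1)$ and $N$ nonexpansive.

The resolvent of a maximal monotone operator $B$ is $J_\lambda^B=(I+\lambda B)^{-1}$, where $\lambda>0$.

Let $A:H_1\to H_2$ be a bounded linear operator between Hilbert spaces. The split variational inclusion problem asks for a point $x$ with

$$0\in B_1(x),\qquad 0\in B_2(Ax),\tag{1.1}$$

and the split fixed point problem [1] asks for a point $x$ with

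$$x\in Fix(S),\qquad Ax\in Fix(U).\tag{1.2}$$

Byrne *et al.* [2] solved (1.1) by iterating $J_\lambda^{B_1}\big(I+\gamma A^*(J_\lambda^{B_2}-I)A\big)$. For small $\gamma>0$ this is a product of two resolvents. Kazmi and Rizvi [3] added a viscosity term and a fixed point constraint. Wang, Zhao and Zhao [4] treated (1.1) and (1.2) together, for averaged $S$ and $U$, by the scheme

$$\begin{cases}u_n=J_\lambda^{B_1}\big(x_n+\gamma A^*(J_\lambda^{B_2}-I)Ax_n\big),\\ y_n=S\big(u_n-\tau A^*(I-U)Au_n\big),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\end{cases}\tag{1.3}$$

The two problems fit into one analysis because resolvents are averaged and products of averaged mappings are averaged [5] [6]. This suggests a converse question, which measures what is gained by passing from resolvents to averaged mappings. *Which averaged mappings can be reproduced, to any accuracy, by resolvent steps in the same space?*

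We study this question in $\mathbb R^d$. Limits of mappings are always uniform on bounded sets, and homeomorphisms of $\mathbb R^d$ are onto. Put

$$\mathcal R_d=\{\text{limits of finite products of resolvents on }\mathbb R^d\},$$

$$\mathcal H_d=\{\text{limits of orientation-preserving homeomorphisms of }\mathbb R^d\}.$$

Every member of $\mathcal R_d$ is nonexpansive and belongs to $\mathcal H_d$. For $d=1$ the converse is immediate, since a nondecreasing nonexpansive function is a resolvent. Our main result, Theorem 3.2, is that

$$\mathcal R_2=\{T\in\mathcal H_2:\ T\text{ is nonexpansive}\}.\tag{1.4}$$

Theorem 3.3 shows that the corresponding identity is false for every $d\ge3$. Both proofs use Theorem 3.1, which describes $\mathcal R_d$ by continuous motions and shows that the approximating products can keep the fixed point set.

The closest earlier work is geometric. Connelly, Demaine and Rote [7] proved the carpenter's rule theorem: a simple planar polygonal arc can be straightened while its edges keep their lengths and no distance decreases. They also convexified closed polygons. Streinu [8] gave another proof, and Pardon [9] treated rectifiable closed curves. Theorem 3.2 extends the statement for arcs to mappings of the whole plane, and its proof does not use these results.

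The question changes when extra variables are allowed. Alexander [10] showed that a nonexpansive mapping between configurations in $\mathbb R^d$ is always realized in $\mathbb R^{2d}$ by a motion with monotone distances. For $d\ge2$ the dimension $2d$ is optimal, as shown by Belk and Connelly and by Cheng, Tan and Zheng (see [11]). The recent universality theorems for $1$-Lipschitz networks [12] [13] also allow larger intermediate spaces. We allow none.

Our main tool is a family of solutions of a nonlinear Beltrami equation whose differences are quasiconformal. Such families are known; see [14], Faraco and Székelyhidi [15], and Iwaniec, Kovalev and Onninen [16]. We choose an equation that is invariant under rotations and is solved by both the identity and the given mapping. The invariance turns injectivity of the differences into monotonicity of all distances.

## 2. Preliminaries

We write $D_r$ for the closed ball of radius $r$ about $0$, and we identify $\mathbb R^2$ with $\mathbb C$. For mappings of $\mathbb R^d$, the notation $G'\preceq G$ means that

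$$\|G'x-G'y\|\le\|Gx-Gy\|\quad\text{for all }x,y.$$

A *shrinking path* is a family $(T_t)_{0\le t\le1}$ of mappings of $\mathbb R^d$ such that $T_0=I$, each $t\mapsto T_tx$ is continuous, and $T_t\preceq T_s$ for $s\le t$. In discrete geometry this is called a continuous contraction.

**Proposition 2.1.** [5] (i) The resolvents on $H$ are exactly the firmly nonexpansive mappings $H\to H$.

(ii) A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension $N:H\to H$. The operator $I-N$ is maximal monotone.

(iii) Contractive mappings and finite products of resolvents are averaged. If the factors of such a product have a common fixed point, then the fixed points of the product are their common fixed points.

For bounded measurable $\omega$ with compact support in $\mathbb C$, let

$$\mathcal C\omega(z)=\frac1\pi\int_{\mathbb C}\frac{\omega(\zeta)}{z-\zeta}\,dA(\zeta).$$

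**Lemma 2.1.** ([14], Chapters 4 and 5) (i) The function $\mathcal C\omega$ is continuous, belongs to $W^{1,2}_{loc}$, and satisfies $\bar\partial\mathcal C\omega=\omega$ and $\partial\mathcal C\omega=\mathcal S\omega$. Here $\mathcal S$ is the Beurling transform, a complex-linear isometry of $L^2(\mathbb C)$. Every compactly supported Lipschitz function $u$ equals $\mathcal C(\bar\partial u)$.

(ii) Let $g\in W^{1,2}_{loc}(\mathbb C)$ be continuous, with $|\bar\partial g|\le\theta|\partial g|$ a.e. for some $\theta<1$. If $g(z)-bz$ is bounded for some $b\ne0$, then $g$ is injective.

Part (ii) follows from the Stoilow factorization $g=P\circ\phi$, where $P$ is entire and $\phi$ is a quasiconformal homeomorphism of $\mathbb C$. The behavior at infinity forces $P$ to be a polynomial of degree one.

**Lemma 2.2.** (Kovalev [17]) There is an absolute constant $C$ such that every injective $L$-Lipschitz mapping of the unit circle into $\mathbb C$ extends to a $CL$-Lipschitz homeomorphism of $\mathbb C$.

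**Lemma 2.3.** [18] [19] There is a simple polygonal arc in $\mathbb R^3$ that cannot be straightened by a continuous motion through simple polygonal arcs with the same edge lengths.

**Lemma 2.4.** For real $m\times n$ matrices $P,P'$, with $G=P^TP$ and $G'=P'^TP'$,

$$\min_{Q\in O(m)}\|P'-QP\|_F^2\le\|G'-G\|_1,$$

where the norms are the Frobenius norm and the trace norm.

**Proof.** By polar decomposition, the minimum equals $\operatorname{tr}G+\operatorname{tr}G'-2\|G'^{1/2}G^{1/2}\|_1$. This is at most $\|G'^{1/2}-G^{1/2}\|_F^2$, which is at most $\|G'-G\|_1$ by the Powers–Størmer inequality [20]. ∎

**Lemma 2.5.** Let $O(m)$ act continuously by isometries on a metric space $X$.

(i) Every path in $X/SO(m)$ lifts to a path in $X$.

(ii) If a path starts at $P$ and stays within distance $\eta$ of $O(m)P$, then it stays within distance $3\eta$ of $SO(m)P$.

**Proof.** Part (i) is the path lifting theorem for compact Lie groups ([21], Section II.6). For (ii), let $O^\pm$ be the images of $P$ under the matrices of determinant $\pm1$. If no point of the path is within $\eta$ of both sets, then the path stays within $\eta$ of $O^+$ by connectedness. Otherwise some point of $O^-$ is within $2\eta$ of $O^+$. Then every point of $O^-$ is, because $SO(m)$ acts transitively on $O^-$. ∎

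The last two lemmas let us prescribe the behavior of a mapping at infinity.

**Lemma 2.6.** Let $E:\mathbb R^d\to\mathbb R^d$ be Lipschitz, and nonexpansive on $D_{2R}$. There is an orientation-preserving diffeomorphism $\sigma$ such that $E\circ\sigma$ is nonexpansive, $\sigma=I$ on $D_R$, and $\sigma$ is a positive multiple of $I$ outside a ball.

**Proof.** Choose $\varepsilon\in(0,1)$ with $\varepsilon\operatorname{Lip}(E)\le1$. Take a smooth function $s$ with $0<s'\le1$, $s(r)=r$ for $r\le R$, and $s(r)=\varepsilon r$ for $r\ge2R/\varepsilon$. Put $\sigma(x)=s(\|x\|)x/\|x\|$. This mapping is nonexpansive, sends $D_{2R/\varepsilon}$ onto $D_{2R}$, and equals $\varepsilon I$ elsewhere. Hence $E\circ\sigma$ is nonexpansive on that ball and outside it. Subdividing segments shows that it is nonexpansive on $\mathbb R^d$. ∎

**Lemma 2.7.** Let $T\in\mathcal H_2$ be Lipschitz and let $R>0$. There are a Lipschitz mapping $E\in\mathcal H_2$ and $K>0$ such that $E=T$ on $D_{2R}$ and $E(z)=Kz$ for $|z|\ge4R$.

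**Proof.** By scaling we may take $R=1$.

**Step 1.** We find orientation-preserving homeomorphisms $h_k$ that converge to $T$ uniformly on $D_2$ and for which the curves $h_k(\partial D_2)$ have uniformly bounded length.

Let $\ell$ be the length of $\gamma=T|_{\partial D_2}$, and fix $\varepsilon\in(0,1)$. Consider the translates $\Gamma$ of the square grid of mesh $\varepsilon$. By Banach's indicatrix formula, the average cardinality of $\gamma^{-1}(\Gamma)$ is at most $2\ell/\varepsilon$. Since the image of $\gamma$ is a null set, we can fix a grid whose vertices avoid that image and for which

$$\gamma^{-1}(\Gamma)=\{t_1,\dots,t_n\},\qquad n\le2\ell/\varepsilon.$$

Around the distinct points among the $\gamma(t_i)$, take disjoint open discs of radius less than $\varepsilon$, each meeting $\Gamma$ only in a diameter. Let $\Omega$ be their union. Choose closed arcs $I_i\subset\partial D_2$ with $t_i$ in the interior of $I_i$ and $\gamma(I_i)\subset\Omega$.

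Planar homeomorphisms can be approximated by diffeomorphisms [22]. Hence there is an orientation-preserving diffeomorphism $h$ such that

$$|h-T|<\varepsilon\text{ on }D_2,\qquad h(I_i)\subset\Omega,\qquad \partial D_2\cap h^{-1}(\Gamma)\subset\bigcup_iI_i.$$

After a small translation, the curve $h(\partial D_2)$ crosses $\Gamma$ transversally, and so finitely often. Call the components of $h(\partial D_2)\cap\Omega$ strands. At most $n$ strands meet $\Gamma$.

We now use the standard removal of bigons. If a strand crosses $\Gamma$ twice, the subarc between two consecutive crossings and a segment of the diameter bound a Jordan domain in the disc. Any other part of the curve that enters this domain forms a smaller domain of the same kind. Take an innermost one and push its arc across the diameter, by a diffeomorphism supported in the disc. This removes two crossings and creates none. After finitely many repetitions each strand crosses at most once, so at most $n$ crossings remain.

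If no crossing remains, shrink the curve inside its grid square to length at most $\varepsilon$. Otherwise the grid cuts the curve into at most $n$ arcs. Identify each square with a disc by a radial bi-Lipschitz mapping. By the Schoenflies theorem, a homeomorphism fixing the boundary turns the disjoint arcs in that disc into chords. Each arc then has length at most $C\varepsilon$, with $C$ absolute.

The resulting homeomorphism is within $5\varepsilon$ of $T$ on $D_2$, and its boundary curve has length at most $2C\ell+1$. Letting $\varepsilon\to0$ gives the sequence $h_k$.

**Step 2.** We reparametrize the boundary curves. Let $\ell_k(\phi)$ be the length of $t\mapsto h_k(2e^{it})$ on $[0,\phi]$. Let $\tau_k:[0,2\pi]\to[0,2\pi]$ be the inverse of

$$\phi\mapsto2\pi\,\frac{\phi+\ell_k(\phi)}{2\pi+\ell_k(2\pi)}.$$

Both $\tau_k$ and $h_k(2e^{i\tau_k})$ are Lipschitz, uniformly in $k$. Pass to a subsequence along which $\tau_k$ converges. Choose increasing homeomorphisms $s_k:[0,3]\to[0,2]$ that converge uniformly to $\min\{r,2\}$, and put

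$$\psi_k(re^{i\phi})=s_k(r)\exp\Big(i\big[\phi+(r-2)_+(\tau_k(\phi)-\phi)\big]\Big).$$

These homeomorphisms $D_3\to D_2$ converge uniformly to a Lipschitz mapping $\psi$ with $\psi=I$ on $D_2$. Define $E_k=h_k\circ\psi_k$ on $D_3$. Then $E_k\to T\circ\psi$ on $D_3$, and the restrictions $E_k|_{\partial D_3}$ are uniformly Lipschitz, positively oriented Jordan curves.

**Step 3.** Choose $K$ with $E_k(D_3)\subset D_K$ for all $k$, and put $E_k(z)=Kz$ for $|z|\ge4$. It remains to fill the annulus.

Let $\operatorname{Re}E_k(3e^{i\phi})$ be largest at $\phi=a$ and smallest at $\phi=b$, where $0\le a<2\pi$ and $a<b<a+2\pi$. From the corresponding points of the curve, draw horizontal segments to the right and to the left, respectively. They reach $\partial D_{4K}$ at arguments $a',b'$ with $|a'|<\pi/4$ and $|b'-\pi|<\pi/4$. They cut the region between the curve and $\partial D_{4K}$ into two Jordan domains.

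In the coordinates $(r,\phi)$, cut the annulus $3\le r\le4$ along the segment from $(3,a)$ to $(4,a')$ and the segment from $(3,b)$ to $(4,b')$. The two pieces are convex trapezoids of bounded diameter and of area at least $\pi/4$. They are therefore bi-Lipschitz images of the unit disc, with an absolute constant.

Map the two cuts affinely onto the horizontal segments. Since both boundary curves are positively oriented, $E_k$ now maps the boundary of each trapezoid homeomorphically onto the boundary of the corresponding Jordan domain. Its Lipschitz constant there is independent of $k$. By Lemma 2.2, $E_k$ extends to a homeomorphism of $\mathbb C$ that is uniformly Lipschitz on the annulus. A subsequence converges to the required mapping $E$. ∎

## 3. Main Results

We first describe $\mathcal R_d$ in every finite dimension. We then prove (1.4) and show that it does not extend beyond the plane.

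**Theorem 3.1.** For a nonexpansive mapping $T:\mathbb R^d\to\mathbb R^d$, the following are equivalent:

(i) $T\in\mathcal R_d$;

(ii) $T$ is the endpoint of a shrinking path;

(iii) $T$ is a limit of products $J_1^{B_m}\cdots J_1^{B_1}$, where the $B_i$ are maximal monotone and $\bigcap_iB_i^{-1}(0)=Fix(T)$.

**Proof.** Clearly (iii) implies (i). The other implications take four steps.

**Step 1.** We show that (i) implies (ii). Let $J$ be firmly nonexpansive, and put $u=x-y$, $v=Jx-Jy$. Then

$$\frac{d}{dt}\|(1-t)u+tv\|^2=-2\langle u-v,v\rangle-2(1-t)\|u-v\|^2\le0,$$

so $(1-t)I+tJ$ is a shrinking path. By concatenation, every finite product of resolvents is the endpoint of a shrinking path.

To pass to limits, let $\mathcal N$ be the set of nonexpansive mappings fixing $0$, with the metric $\sup_x\|Gx-G'x\|/(1+\|x\|^2)$. It is compact, and $O(d)$ acts on it isometrically by composition on the left. Put

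$$M(G)=\iint\|Gx-Gy\|e^{-\|x\|^2-\|y\|^2}\,dx\,dy.$$

If $G'\preceq G$ and $M(G')=M(G)$, then all distances agree, so $G'\in O(d)G$. By compactness, for each $\eta>0$ there is $\delta>0$ such that

$$G'\preceq G,\quad M(G)-M(G')<\delta\quad\Longrightarrow\quad\operatorname{dist}(G',O(d)G)<\eta.\tag{3.1}$$

Let $(T^k_t)$ be shrinking paths with $T_1^k\to T$. Subtract $T_t^k0$, and reparametrize each path proportionally to $t+M(I)-M(T^k_t)$. Then $M(T^k_t)$ is Lipschitz in $t$, uniformly in $k$. By (3.1) and Lemma 2.5(ii), the paths are equicontinuous in $\mathcal N/SO(d)$.

A subsequence converges there. By Lemma 2.5(i), the limit lifts to a shrinking path that ends at $Q(T-T0)$ for some $Q\in SO(d)$. Composing with a path of rigid motions gives (ii).

**Step 2.** Assume (ii). It suffices to approximate $T$ by products whose operators all vanish on $Z=Fix(T)$. Indeed, we can then append the resolvent of $\varepsilon(I-T)$. This operator has zero set $Z$, and its resolvent tends to $I$ as $\varepsilon\to0$.

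If $Z$ is empty, we treat $T-T0$ instead and append a translation, which is a resolvent. Thus we may assume that $0\in Z$ and, after subtracting $T_t0$, that $T_t0=0$.

Let $V=\operatorname{span}Z$, and let $\mathcal G\cong SO(V^\perp)$ be the group of rotations that fix $V$ pointwise. Distances within $Z$ agree at $t=0$ and $t=1$, so they are constant. Hence $T_t$ agrees on $Z$ with a linear isometry $V\to\mathbb R^d$ that depends continuously on $t$. Extend these isometries to a path $Q_t$ in $SO(d)$ with $Q_0=I$. Then $Q_1\in\mathcal G$. Choose a path $R_t$ in $\mathcal G$ from $I$ to $Q_1$. Replacing $T_t$ by $R_tQ_t^{-1}T_t$, we may assume that every $T_t$ fixes $Z$ pointwise.

**Step 3.** Fix points $x_1,\dots,x_n$ and $\varepsilon>0$. We construct mappings $I=S_0\succeq S_1\succeq\dots\succeq S_m=T$, all fixing $Z$ pointwise, such that

$$\sum_{k=0}^{m-1}\|S_{k+1}x_i-S_kx_i\|^2\le\varepsilon^2\qquad(1\le i\le n).\tag{3.2}$$

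Consider the points $x_i$, the origin, and a basis of $V$ taken from $Z$. Reparametrize by $t$ plus the total decrease of the distances between their images. All these distances, and hence all the corresponding inner products, become Lipschitz in $t$. In particular, the $V$-components of the $T_tx_i$ are Lipschitz. Let $P_t$ be the matrix whose columns are their $V^\perp$-components. Then $G_t=P_t^TP_t$ is also Lipschitz.

Define the pseudometric

$$\delta(s,t)=\min_{R\in\mathcal G}\Big(\sum_i\|RT_tx_i-T_sx_i\|^2\Big)^{1/2}.$$

Lemmas 2.4 and 2.5(ii) give $\delta(s,t)^2\le C|s-t|$.

Suppose that $G_t$ is differentiable at $t\in(0,1)$. Since every $G_s$ is positive semidefinite, the quadratic form of $\dot G_t$ vanishes on $\ker P_t$. Let $\Pi$ be the orthogonal projection onto the range of $P_t^T$, and choose $Y$ with $P_t^TY=\Pi\dot G_t(I-\Pi/2)$. Then

$$P_t^TY+Y^TP_t=\dot G_t.$$

So the Gram matrices of $P_{t+h}$ and $P_t+hY$ differ by $o(h)$. The same two lemmas now give $\delta(t,t+h)^2=o(h)$.

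Consider the step function equal to $N\delta(k/N,(k+1)/N)^2$ on $[k/N,(k+1)/N)$. It is bounded by $C$ and tends to zero a.e. as $N\to\infty$. By dominated convergence,

$$\sum_{k=0}^{N-1}\delta\big(k/N,(k+1)/N\big)^2\to0.$$

For large $N$, choose successively $S_k\in\mathcal G\,T_{k/N}$ realizing these distances, starting from $S_0=I$. Then $S_N=RT$ for some $R\in\mathcal G$. Continue from $RT$ to $T$ in small steps along a smooth path in $\mathcal G$. This gives (3.2).

**Step 4.** The assignment $S_kx\mapsto S_{k+1}x$ is well defined and nonexpansive. Extend it to a nonexpansive mapping $N_k$ of $\mathbb R^d$, and put $B_k=I-N_k$. This operator is maximal monotone and vanishes on $Z$.

Fix $i$. Put $y_0=x_i$ and $y_{k+1}=J_1^{B_k}y_k$, and let

$$e_k=y_k-S_kx_i,\qquad \Delta_k=S_kx_i-S_{k+1}x_i.$$

Monotonicity of $B_k$ at the points $y_{k+1}$ and $S_kx_i$ gives $\langle e_k-e_{k+1},e_{k+1}-\Delta_k\rangle\ge0$. Therefore

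$$\|e_{k+1}\|^2\le\|e_k\|^2-\|e_k-e_{k+1}\|^2-2\langle e_k-e_{k+1},\Delta_k\rangle\le\|e_k\|^2+\|\Delta_k\|^2.$$

By (3.2), the product of these resolvents is within $\varepsilon$ of $T$ at each $x_i$. Both mappings are nonexpansive. Taking the $x_i$ to be fine nets in larger and larger balls proves (iii). ∎

**Theorem 3.2.** For a nonexpansive mapping $T:\mathbb R^2\to\mathbb R^2$, conditions (i)–(iii) of Theorem 3.1 are equivalent to each of the following:

(iv) $T$ is a limit of nonexpansive orientation-preserving $C^\infty$ diffeomorphisms;

(v) $T$ is a limit of orientation-preserving homeomorphisms.

**Proof.** Let $J$ be a resolvent and let $J_\varepsilon$ be its mollification. Then $(1-\varepsilon)J_\varepsilon+\varepsilon I$ is smooth, nonexpansive and strongly monotone. It is thus an orientation-preserving diffeomorphism, and it tends to $J$ as $\varepsilon\to0$. Hence (i) implies (iv), which clearly implies (v). We prove in six steps that (v) implies (i).

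**Step 1.** We normalize $T$ at infinity. Given $R>0$ and $\kappa\in(0,1)$, take $E$ from Lemma 2.7 and $\sigma$ from Lemma 2.6. The map $\kappa E\circ\sigma$ equals $\kappa T$ on $D_R$. Since $\mathcal R_2$ is closed, it suffices to treat these maps. After renaming $R$, we may therefore assume that

$$T\in\mathcal H_2,\qquad\operatorname{Lip}(T)\le\kappa<1,\qquad T(z)=cz\ \text{ for }|z|\ge R,\tag{3.3}$$

where $0<c<1$. Write $T^1,T^2$ for the real coordinates of $T$.

**Step 2.** We record the two consequences of (v) that are needed:

(a) $\det DT\ge0$ almost everywhere;

(b) for $x\in D_R$ and $j\in\{1,2\}$, some connected subset of $\{T^j=T^j(x)\}$ contains $x$ and meets $\partial D_R$.

Let $h_k\to T$ be orientation-preserving homeomorphisms. If $\det DT(x)<0$, the image under $T$ of a small circle about $x$ has winding number $-1$ about $T(x)$. The same is then true for $h_k$ when $k$ is large, which is impossible. This proves (a).

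For (b), take a ray from $h_k(x)$ on which the $j$-th coordinate is constant. Follow its preimage under $h_k$ from $x$ until it first meets $\partial D_R$. A subsequential Hausdorff limit of these arcs is the required connected set.

**Step 3.** We construct an equation solved by both $I$ and $T$. Put

$$p=\partial T,\qquad q=\bar\partial T,\qquad\rho=|p|,\qquad\mu=q/p,$$

with $\mu=0$ where $p=0$. By (a) and (3.3), almost everywhere we have $q=\mu p$, $|\mu|\le1$ and $\rho+|q|\le\kappa$. For $r\ge0$ and $a\in\mathbb C$, define

$$\chi_z(r)=\min\Big\{r,\ \frac{\rho(z)(1-r)_+}{1-\rho(z)}\Big\},\qquad \Phi(z,a)=\mu(z)\,\chi_z(|a|)\,\frac a{|a|},$$

with $\Phi(z,0)=0$. Then $|\Phi|\le1$, and $\Phi(z,\cdot)=0$ for $|z|>R$. Moreover,

$$\Phi(z,p(z))=q(z),\qquad\Phi(z,1)=0,\qquad\Phi(z,e^{i\phi}a)=e^{i\phi}\Phi(z,a).\tag{3.4}$$

The singular values of the derivative of $a\mapsto\Phi(z,a)$ are $|\mu||\chi_z'(r)|$ and $|\mu|\chi_z(r)/r$, where $r=|a|$. Also

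$$\frac{|\mu|\rho}{1-\rho}=\frac{|q|}{1-\rho}\le\frac{\kappa-\rho}{1-\rho}\le\kappa.$$

Consequently,

$$|\Phi(z,a)-\Phi(z,a')|\le k(z)|a-a'|,\qquad k(z):=\max\{|\mu(z)|,\kappa\}\le1.\tag{3.5}$$

The equation $\bar\partial f=\Phi(z,\partial f)$ degenerates where $|\mu|=1$. We therefore fix $\theta\in(0,1)$ and consider

$$\bar\partial f=\theta\,\Phi(z,\partial f).\tag{3.6}$$

For $\lambda\in\mathbb C$, the mapping $\omega\mapsto\theta\Phi(\cdot,\lambda+\mathcal S\omega)$ is $\theta$-Lipschitz on $L^2(D_R)$. Let $\omega_\lambda$ be its unique fixed point. Then $|\omega_\lambda|\le1$, and

$$f^\lambda(z)=\lambda z+\mathcal C\omega_\lambda(z)$$

solves (3.6). By uniqueness and (3.4),

$$f^0=0,\qquad f^1=I,\qquad f^{e^{i\phi}\lambda}=e^{i\phi}f^\lambda.\tag{3.7}$$

From (3.5) we also have

$$\|\omega_\lambda-\omega_{\lambda'}\|_2\le\frac{\theta\sqrt\pi R}{1-\theta}\,|\lambda-\lambda'|.$$

Since these functions are uniformly bounded, $\lambda\mapsto\omega_\lambda$ is continuous into $L^4(D_R)$. By Hölder's inequality, $f^\lambda(z)$ is continuous in $\lambda$ for each $z$.

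**Step 4.** We show that the solutions form a shrinking path. For $\lambda\ne\lambda'$, put $g=f^\lambda-f^{\lambda'}$. By (3.5) and (3.6), $|\bar\partial g|\le\theta|\partial g|$. Also $g(z)-(\lambda-\lambda')z$ is bounded. So $g$ is injective by Lemma 2.1(ii).

Fix $x\ne y$ and put $\xi(\lambda)=f^\lambda(x)-f^\lambda(y)$. We have just shown that $\xi$ is injective on $\mathbb C$. Suppose that $\lambda,\lambda'\ge0$ and $|\xi(\lambda)|=|\xi(\lambda')|$. By (3.7), for some $\phi$,

$$\xi(\lambda)=e^{i\phi}\xi(\lambda')=\xi(e^{i\phi}\lambda'),$$

and hence $\lambda=\lambda'$. Thus $|\xi|$ is continuous and injective on $[0,\infty)$ and vanishes at $0$. It is therefore strictly increasing.

It follows that $t\mapsto f^{1-t(1-c)}$ is a shrinking path. By Theorem 3.1, its endpoint

$$F_\theta:=f^c$$

belongs to $\mathcal R_2$. In particular, $F_\theta$ is nonexpansive. It remains to show that $F_\theta\to T$ along a sequence $\theta\to1$.

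**Step 5.** We examine the derivative of the limiting error. Put $w_\theta=F_\theta-T$ and $a_\theta=\partial F_\theta$. By Lemma 2.1(i), $w_\theta=\mathcal C(\omega_c-q)$. Hence

$$\|\partial w_\theta\|_2=\|\bar\partial w_\theta\|_2,$$

and $|w_\theta(z)|\le C/(1+|z|)$ with $C$ independent of $\theta$. The functions $w_\theta$ are also $2$-Lipschitz.

By (3.4) and (3.5), the function

$$e_\theta=|a_\theta-p|^2-|\Phi(\cdot,a_\theta)-q|^2$$

is nonnegative. The equality of the two $L^2$ norms gives

$$\int_{\mathbb C}e_\theta=\int_{D_R}\Big(|\theta\Phi(\cdot,a_\theta)-q|^2-|\Phi(\cdot,a_\theta)-q|^2\Big)\le4\pi R^2(1-\theta).$$

Choose a sequence $\theta\to1$ along which $e_\theta\to0$ a.e. and $w_\theta$ converges locally uniformly to a Lipschitz function $w$. The derivatives then converge weak-$*$ in $L^\infty$.

Where $|\mu|<1$, we have $k<1$ and $e_\theta\ge(1-k^2)|a_\theta-p|^2$. So $\partial w_\theta\to0$ a.e. on this set, and then $\bar\partial w_\theta\to0$ by (3.6). Therefore

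$$Dw=0\quad\text{a.e. on }\{|\mu|<1\}.\tag{3.8}$$

Where $|\mu|=1$, write $r=|a_\theta|$ and $\chi=\chi_z(r)$. If $r\le\rho$, then $\Phi(z,a_\theta)=\mu a_\theta$. If $r>\rho$, then $\rho-\kappa(r-\rho)\le\chi\le\rho$. Expanding the squares in this case gives

$$e_\theta\ge(r-\chi)(r+\chi-2\rho)\ge(1-\kappa)(r-\rho)^2,$$

while $|\Phi(z,a_\theta)-\mu a_\theta|=r-\chi\le2(r-\rho)$. Hence

$$\bar\partial w_\theta-\mu\,\partial w_\theta=\theta\Phi(\cdot,a_\theta)-\mu a_\theta\to0$$

a.e. on this set, and so

$$\bar\partial w=\mu\,\partial w\quad\text{a.e. on }\{|\mu|=1\}.\tag{3.9}$$

**Step 6.** We show that $w=0$. By (3.8) and the decay at infinity, $w=0$ for $|z|\ge R$.

At almost every point with $|\mu|=1$, (3.9) gives

$$DT\,\zeta=p\,(\zeta+\mu\bar\zeta),\qquad Dw\,\zeta=\partial w\,(\zeta+\mu\bar\zeta).$$

These two linear maps annihilate a common nonzero vector. Together with (3.8), this shows that each Lipschitz mapping

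$$(w^i,T^j):\mathbb R^2\to\mathbb R^2,\qquad i,j\in\{1,2\},$$

has zero Jacobian almost everywhere. By the area formula its image is a null set. By Fubini's theorem, there is a null set $\Sigma\subset\mathbb R$ such that $w^i(\{T^j=s\})$ has measure zero for all $i,j$ and all $s\notin\Sigma$.

Suppose that $x\in D_R$ and $T^j(x)\notin\Sigma$. The image under $w^i$ of the connected set in (b) is an interval of measure zero containing $0$ and $w^i(x)$. Hence $w(x)=0$.

Thus, on the open set $W=\{w\ne0\}$, both coordinates of $T$ take values in $\Sigma$. By continuity, $T$ is locally constant on $W$. So $p=0$ and $\mu=0$ there, and (3.8) gives $Dw=0$ a.e. on $W$. The derivative of a Lipschitz function also vanishes a.e. on its zero set. Hence $w$ is constant, and $w=0$.

We conclude that $F_\theta\to T$. Since $\mathcal R_2$ is closed, $T\in\mathcal R_2$. ∎

**Corollary 3.1.** Every $L$-Lipschitz homeomorphism of the plane is a locally uniform limit of $L$-Lipschitz $C^\infty$ diffeomorphisms.

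**Proof.** Divide by $L$, compose with a reflection if necessary, and use the implication from (v) to (iv). ∎

**Theorem 3.3.** For every $d\ge3$, there is a contractive, hence averaged, orientation-preserving $C^\infty$ diffeomorphism of $\mathbb R^d$ that does not belong to $\mathcal R_d$.

**Proof.** Let $\gamma:[0,\ell]\to\mathbb R^3$ be the arc of Lemma 2.3, parametrized by arc length, with $\gamma(0)=0$. Let its vertices have parameters $0=s_0<\dots<s_n=\ell$. Let $P$ be the projection of $\mathbb R$ onto $[0,\ell]$. Define the nonexpansive mapping

$$T(x,y)=\big(\gamma(Px_1),y\big),\qquad x\in\mathbb R^3,\ y\in\mathbb R^{d-3}.$$

**Step 1.** We show that $T\notin\mathcal R_d$. Otherwise Theorem 3.1 gives a shrinking path $(T_t)$ ending at $T$, and we may assume that $T_t0=0$.

The mapping $T$ preserves distances on each convex set $[s_{i-1},s_i]\times\{(0,0)\}\times\mathbb R^{d-3}$. Hence every $T_t$ is an affine isometry on each of these sets. Consecutive sets share a copy of $\mathbb R^{d-3}$, so

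$$T_t(s,0,0,y)=g_t(s)+V_ty.$$

Here $V_t$ is a linear isometry, and $g_t$ is a polygonal arc in $(\operatorname{ran}V_t)^\perp$ with the same edge lengths as $\gamma$. It is simple, because $\|g_t(s)-g_t(s')\|\ge\|\gamma(s)-\gamma(s')\|$.

Choose an orthonormal basis of the three-dimensional space $(\operatorname{ran}V_t)^\perp$ that varies continuously with $t$ and is standard at $t=1$. In these coordinates, the reversed motion straightens $\gamma$. This contradicts Lemma 2.3.

**Step 2.** We show that $T$ is a limit of contractive orientation-preserving diffeomorphisms. Rounding the corners of $\gamma$ and shrinking it slightly gives a smooth embedding $\tilde\gamma$ of $[0,\ell]$, arbitrarily close to $\gamma$, with $\|\tilde\gamma'\|<1$. Any two smooth embeddings of an interval in $\mathbb R^3$ are isotopic. By isotopy extension ([23], Chapter 8), there is a diffeomorphism $G$ of $\mathbb R^3$, equal to $I$ outside a compact set, with $G(s,0,0)=\tilde\gamma(s)$.

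Let $P_\delta$ be a mollification of $P$, and put

$$E_\delta(x)=G\big((1-\delta)(P_\delta x_1,0,0)+\delta x\big).$$

This is a Lipschitz orientation-preserving diffeomorphism. On a fixed ball $D_{2R}$, as $\delta\to0$, we have uniformly

$$E_\delta(x)\to\tilde\gamma(Px_1),\qquad\|DE_\delta(x)\|\le\max\|\tilde\gamma'\|+o(1).$$

For small $\delta$, Lemma 2.6 therefore gives a nonexpansive orientation-preserving diffeomorphism that equals $E_\delta$ on $D_R$. Take its Cartesian product with the identity of $\mathbb R^{d-3}$, and multiply by a constant slightly less than $1$. These mappings approximate $T$. Since $\mathcal R_d$ is closed, Step 1 shows that one of them lies outside $\mathcal R_d$. ∎

**Remark 3.1.** Suppose that the hypotheses of ([4], Theorem 3.1) hold with $H_1=H_2=\mathbb R^2$, and that $S,U\in\mathcal H_2$. Theorem 3.2 and Proposition 2.1(iii) give finite products of resolvents $S_k\to S$ and $U_k\to U$ with the same fixed point sets as $S$ and $U$. Substituting them in (1.3) changes neither the solution set nor the limit of the iteration. As $k\to\infty$, each iterate tends to the corresponding original iterate.

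**Remark 3.2.** Approximation of planar mappings by diffeomorphisms is known in $W^{1,p}$ for finite $p$ [24] [25], and for bi-Lipschitz mappings with a loss in the constants [26]. Corollary 3.1 asserts only locally uniform convergence, but it keeps the Lipschitz constant.

**Remark 3.3.** The theorems concern finite-dimensional spaces, and they give no bound on the number of resolvents needed for a given accuracy.

We finish with two examples. The first recovers a known theorem. The second shows two ways in which (1.4) cannot be strengthened.

**Example 3.1.** Let $\gamma:[0,\ell]\to\mathbb R^2$ be a simple rectifiable arc, parametrized by arc length. By the Schoenflies theorem, there is an orientation-preserving homeomorphism $G$ of the plane with $G(s,0)=\gamma(s)$. Let $P$ be the projection onto $[0,\ell]\times\{0\}$. Then

$$T=G\circ P=\lim_{\delta\downarrow0}G\circ\big((1-\delta)P+\delta I\big)$$

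is nonexpansive and belongs to $\mathcal H_2$. Theorem 3.2 gives a shrinking path $(T_t)$ ending at $T$.

The length of each subarc of $s\mapsto T_t(s,0)$ is nonincreasing in $t$ and has the same value at $t=0$ and $t=1$. It is therefore constant. The reversed motion straightens $\gamma$, preserves arc length, and never decreases a distance. If $\gamma$ is polygonal, its edges remain straight, and this is the carpenter's rule theorem for arcs [7].

**Example 3.2.** Consider the mappings

$$S_1z=\frac{z^2}{3|z|},\qquad S_2z=\frac13\,z\,e^{i\log|z|},$$

both equal to $0$ at the origin. Their Lipschitz constants are $2/3$ and $(1+\sqrt5)/6$, so both are averaged.

The mapping $S_1$ has positive Jacobian away from $0$, but it winds the unit circle twice around $0$. Thus $S_1\notin\mathcal H_2$, and so $S_1\notin\mathcal R_2$. Condition (v) cannot be replaced by positivity of the Jacobian almost everywhere.

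The mapping $S_2$ is a multiple of the logarithmic spiral map, whose factorizations were studied by Freedman and He [27]. It is an orientation-preserving homeomorphism, so $S_2\in\mathcal R_2$. Suppose that it were a product of $m$ resolvents, and follow the images of $0$ and of $x>0$ through the factors. These images stay distinct, and each factor turns their difference by an angle of less than $\pi/2$ that depends continuously on $x$. Then $x\mapsto S_2x$ would have a continuous argument bounded by $m\pi/2$, whereas its argument is $\log x$ up to a constant. Hence limits cannot be dropped from (1.4).
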